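\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\longthmtitle}[1]{\mbox{}{\textit{(#1):}}}
\newcommand{\oprocend}{\hfill$\bullet$}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\abf}{\mathbf{a}}
\newcommand{\dbf}{\mathbf{d}}
\newcommand{\ebf}{\mathbf{e}}
\newcommand{\kbf}{\mathbf{k}}
\newcommand{\qbf}{\mathbf{q}}
\newcommand{\ubf}{\mathbf{u}}
\newcommand{\vbf}{\mathbf{v}}
\newcommand{\wbf}{\mathbf{w}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\zbf}{\mathbf{z}}
\newcommand{\Abf}{\mathbf{A}}
\newcommand{\Ibf}{\mathbf{I}}
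\newcommand{\Xbf}{\mathbf{X}}
\newcommand{\Db}{\boldsymbol{\Delta}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\xl}{\underline{x}}
\newcommand{\xu}{\overline{x}}
\allowdisplaybreaks

\begin{document}

\title{\LARGE\bf Exact Slope Constraints on OPF Surrogates for Globally Stable\\
Local Volt/Var Control of Linearized Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study incremental Volt/Var controllers driven by local surrogates of optimal
power flow (OPF) solutions that depend on both voltage and reactive power. For
smooth, separable surrogates on a linearized grid, Yuan, Cavraro, and Cort\'es
proved global stability when all slopes are small. They also proved local
stability, under a stepsize bound, when the voltage term is decreasing and the
reactive power term is a contraction. In the same model, with synchronous
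updates, we show that a single weaker slope constraint gives global exponential
stability under the same stepsize bound. The surrogates must be Lipschitz, but
need not be smooth, separable, or monotone. The constraint is exact on every
feeder: given a compact set of slopes containing zero, some stepsize stabilizes
all surrogates with those slopes if and only if the set meets the constraint. The
stepsize bound is also exact when the set contains the most negative pair of
slopes that the bound allows. We further bound the tracking error under
time-varying loads and characterize the finite sets of operating points that a
surrogate meeting the constraint can reproduce.
\end{abstract}

\section{Introduction}

Inverter-based distributed energy resources (DERs) can regulate the voltages of a
distribution grid (DG) by adjusting their reactive power. When real-time
communication is unavailable, each DER can be given a function, trained offline,
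that predicts its OPF setpoint from local measurements. These functions interact
through the grid, so training must be constrained to keep the closed loop stable.
Any constraint beyond what stability requires can cost prediction accuracy. This
paper determines, for the linearized grid, which constraints on the slopes are
needed.

\subsubsection*{Literature Review}
Local rules that decrease with the voltage are well understood on linearized
grids~\cite{ZL16,ZFLCL21}, and slope constraints have been used to certify
learned policies~\cite{CLZ22}. Let $\Xbf$ be the reactance matrix, $\epsilon$ the
stepsize of the incremental rule, and $L$ the Lipschitz constant of the
surrogates. For nonincreasing surrogates of the voltage alone,
\cite[Prop.~IV.2]{YCSC24} gives global convergence when
$\epsilon<\min\{1,2/(1+L\|\Xbf\|)^2\}$. The work~\cite[Thm.~IV.1]{YCZC24} adds
active power control and lets the surrogates depend on the uncontrolled local
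demand, which is constant in the analysis. The work~\cite[Thm.~III.3]{YFSC25}
allows communication, requires the surrogates to be jointly monotone in the
voltages, and obtains global stability when
$\epsilon<\min\{1,2/(1+L^2\|\Xbf\|^2)\}$. In none of these three results does a
surrogate depend on the controlled reactive power.

The closest work is that of Yuan, Cavraro, and Cort\'es~\cite{YCC23}, who
introduced this dependence through surrogates $\psi_n(q_n)+\phi_n(v_n)$. They give
two sufficient conditions. One permits any shape but only small slopes. The other
permits steep, decreasing $\phi_n$, but certifies only \emph{local} stability.
They leave more general forms, weaker assumptions, and Lipschitz functions to
future work.

Our analysis pairs increments of inputs with increments of states. This idea is
known as $\delta$-passivity in population games~\cite{FS13,AM21}, where it builds
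on~\cite{HS09}, and is closely related to Krasovskii
passivity~\cite{KKS21,KMC23}. We also use loop transformations and integrals of
the nonlinearity, both classical in absolute stability~\cite{Khalil}. The new
ingredient is a storage function for the explicit discrete-time rule that is reset
whenever a DER reverses direction.

\subsubsection*{Statement of Contributions}
We consider\footnote{Boldface letters denote vectors and matrices, $\Ibf$ is the
identity, and $\ones$ and $\zeros$ are the vectors of ones and zeros. The symbol
$\|\cdot\|$ is the Euclidean or spectral norm, $\lambda_{\min}$ is the smallest
eigenvalue, and $[a]_+=\max\{a,0\}$. Conditions on derivatives of Lipschitz
functions are meant almost everywhere. On the strips and planes used here, such a
bound on a directional derivative is equivalent, by Fubini's theorem and
continuity, to the same bound on all difference quotients in that direction.} the
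linearized model and the synchronous update rule of~\cite{YCC23}, with general
Lipschitz surrogates $h_n(q_n,v_n)$. We introduce a \emph{directional slope
constraint} (D-SC) that is implied by each of the two conditions of~\cite{YCC23}.
Theorem~\ref{thm:main} shows that D-SC and the stepsize bound of~\cite{YCC23} give
a unique, globally exponentially stable equilibrium, together with a tracking
bound. In particular, the local theorem of~\cite{YCC23} holds globally with no
added hypothesis. Theorem~\ref{thm:exact} shows that, on any given feeder, D-SC
cannot be relaxed as a condition on a compact set of allowed slopes containing
zero, and that the stepsize bound cannot be improved in terms of the constants it
involves. Proposition~\ref{prop:learn} parameterizes the surrogates that meet D-SC.

\section{DG Model and Problem Statement}

Consider a radial single-phase DG with DERs at a set $\Cc$ of $C$ buses. The
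vectors $\qbf,\vbf\in\real^C$ collect their reactive power injections and voltage
magnitudes. As in~\cite{YCC23}, we use the linearized power flow equation
$\vbf=\Xbf\qbf+\hat\vbf$, where $\Xbf$ is symmetric and positive definite and
$\hat\vbf$ accounts for all uncontrolled injections. We fix numbers $\xl,\xu$ with
\begin{equation}\label{eq:xbounds}
0\le \xl\le\lambda_{\min}(\Xbf),\qquad \|\Xbf\|\le\xu .
\end{equation}
The choice $\xl=0$ is always available.

The injection of DER $n$ lies in $\Qc_n=[q_{\min,n},q_{\max,n}]$, where
$q_{\min,n}<q_{\max,n}$. Let $\Pi_n$ be the projection onto $\Qc_n$ and
$\Qc=\prod_{n}\Qc_n$. Each DER holds an OPF surrogate
$h_n:\Qc_n\times\real\to\Qc_n$, called an \emph{equilibrium function}
in~\cite{YCC23}. With stepsize $\epsilon\in(0,1]$, the closed loop is
\begin{subequations}\label{eq:sys}
\begin{align}
q_n(t+1)&=q_n(t)+\epsilon\big(h_n(q_n(t),v_n(t))-q_n(t)\big),\\
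\vbf(t)&=\Xbf\qbf(t)+\hat\vbf(t).
\end{align}
\end{subequations}
Each update is a convex combination of points of $\Qc_n$, so trajectories stay in
$\Qc$. The word \emph{global} refers to all initial conditions in $\Qc$, and
statements about equilibria refer to constant $\hat\vbf$.

\begin{assumption}\longthmtitle{Lipschitz equilibrium functions}\label{ass:lip}
Each $h_n$ is Lipschitz, and $L_q,L_v\ge0$ are constants such that
\[
\partial_q h_n\ge -L_q,\qquad |\partial_v h_n|\le L_v,\qquad n\in\Cc .
\]
\end{assumption}

\begin{remark}\longthmtitle{Known conditions}\label{rmk:known}
In~\cite{YCC23}, $h_n=\psi_n(q_n)+\phi_n(v_n)$, where $\psi_n$ and $\phi_n$ are
continuously differentiable with Lipschitz constants at most $L_\psi$ and
$L_\phi$. Theorem~III.1 there gives a unique, globally asymptotically stable
equilibrium if
\begin{equation}\tag{C1}\label{eq:C1}
L_\psi+L_\phi\|\Xbf\|<1 .
\end{equation}
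Theorem~III.3 there gives a unique, locally asymptotically stable equilibrium if
\begin{equation}\tag{C2}\label{eq:C2}
L_\psi<1\ \text{ and every $\phi_n$ is decreasing,}
\end{equation}
provided that $\epsilon<2/(1+L_\psi+L_\phi\|\Xbf\|)$; see
also~\cite[Rem.~III.4]{YCC23}.\oprocend
\end{remark}

Our problem is to find all slopes $(\partial_qh_n,\partial_vh_n)$ that can be
allowed in training while guaranteeing global stability of~\eqref{eq:sys}.

\section{Globally Stable Local Volt/Var Controllers}

We first prove an inequality for one controller under an arbitrary voltage
sequence. We then sum it over the network, show that the resulting conditions are
exact, and express them as constraints for learning.

\subsection{A Dissipation Inequality for One Controller}

Fix $0<\alpha\le\beta<2$, and set $\ell=2-\beta$ and $c=\max\{1,\beta/\ell\}$. A
Lipschitz function $f:\real^2\to\real$ of $(q,w)$ is \emph{admissible} if
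\begin{equation}\label{eq:adm}
\alpha\le\partial_qf\le\beta,\quad |\partial_wf|\le\ell,\quad
\partial_qf+\partial_wf\ge0 .
\end{equation}
We study the update $q\mapsto q-f(q,w)$, in which $w$ will be a rescaled voltage.
The size of an upward step is $G=[-f]_+$. This function is nonnegative,
$\beta$-Lipschitz in $q$, $\ell$-Lipschitz in $w$, and nonincreasing along the
directions $(1,0)$ and $(1,1)$. For a reference level $b\in\real$, define
\begin{align*}
I_b(q,w)&=\Big|\int_b^wG(q,s)\,ds\Big|,\quad
H_b(q)=\int_q^\infty G(r,b)\,dr,\\
S_b(q,w)&=I_b(q,w)+c\,H_b(q).
\end{align*}
The function $S_b$ is the storage used while $q$ increases. In the next result,
part (ii) handles consecutive upward steps, and part (iii) handles the reset of $b$
after a downward step.

\begin{lemma}\longthmtitle{Properties of the storage function}\label{lem:storage}
Let $f$ be admissible. For all $q,w,b,u\in\real$:
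\begin{enumerate}
\item[(i)] $S_b(q,w)$ is finite, and
\[
S_b(q,w)\ge \frac{G(q,w)^2}{2\ell},\qquad
S_w(q,w)\le \frac{c\,G(q,w)^2}{2\alpha};
\]
\item[(ii)] if $e=G(q,w)$, then
\[
S_b(q+e,w+u)+u(e-u)\le S_b(q,w);
\]
\item[(iii)] if $D=f(q,w)\ge0$, then
\[
S_w(q-D,w+u)+u(-D-u)\le \frac{D^2}{2\ell}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\eta=G(q,b)$. For $r\ge0$,~\eqref{eq:adm} gives
$[\eta-\beta r]_+\le G(q+r,b)\le[\eta-\alpha r]_+$. Therefore
\[
\eta^2/(2\beta)\le H_b(q)\le\eta^2/(2\alpha).
\]
This proves finiteness and, with $b=w$, the upper bound. The derivative of
$s\mapsto G(q,s)^2$ is at most $2\ell G(q,s)$ in absolute value, so
$G(q,w)^2\le\eta^2+2\ell I_b(q,w)$. The lower bound follows because
$c/\beta\ge1/\ell$.

(ii) Translating $w$, we may take $b=0$. Since $H_0$ is nonincreasing and $c\ge1$,
it suffices to prove the inequality for $I_0+H_0$ in place of $S_0$. Define
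\begin{align*}
S^-(q,z)&=\int_z^0G(q,s)\,ds, && z\le0,\\
S^+(q,z)&=\int_0^zG(q,s)\,ds+H_0(q), && z\ge0 .
\end{align*}
We claim that, for either sign, if $z$ and $z+y$ lie in the corresponding
half-line and $g=G(q,z)$, then
\begin{equation}\label{eq:half}
S^\pm(q,z)-S^\pm(q+e,z+y)\ge y(e-y)-|g-e|\,|y| .
\end{equation}
We use the fact that every $2$-Lipschitz function $k$ satisfies
\begin{equation}\label{eq:quad}
\int_a^{a+y}k(s)\,ds\ge k(a)\,y-y^2,\qquad a,y\in\real .
\end{equation}

Because $G$ is nonincreasing in $q$, we have $S^-(q+e,z+y)\le S^-(q,z+y)$. For the
minus sign, the left side of~\eqref{eq:half} is thus at least
$\int_z^{z+y}G(q,s)\,ds\ge gy-y^2$, which proves the claim.

For the plus sign, let
\[
k_q(r)=G\big(r+[q-r]_+,\,[q-r]_+\big).
\]
This equals $G(q,q-r)$ for $r\le q$ and $G(r,0)$ for $r\ge q$. Hence $k_q$ is
$2$-Lipschitz, $k_q(q-z)=g$, and
\[
S^+(q,z)=\int_{q-z}^\infty k_q(r)\,dr .
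\]
Since $G$ is nonincreasing along $(1,1)$, we have $0\le k_{q+e}\le k_q$. With
$m=\min\{e,g\}$, it follows that
\[
S^+(q+e,z+y)\le\int_{q-z+m-y}^\infty k_q(r)\,dr .
\]
By~\eqref{eq:quad}, the left side of~\eqref{eq:half} is at least
$g(m-y)-(m-y)^2$. This equals $y(g-y)$ if $g\le e$, and $y(e-y)+(g-e)(e-y)$ if
$g>e$. As $e\ge0$, both cases give~\eqref{eq:half}.

We now combine the two half-lines. Write $a^-=\min\{a,0\}$ and $a^+=\max\{a,0\}$,
so that
\[
I_0(q,w)+H_0(q)=S^-(q,w^-)+S^+(q,w^+).
\]
Set $y_1=(w+u)^--w^-$ and $y_2=(w+u)^+-w^+$. Then $y_1+y_2=u$ and $y_1y_2\ge0$.
Moreover,
\begin{equation}\label{eq:cross}
|G(q,w^-)-e|\,|y_1|+|G(q,w^+)-e|\,|y_2|\le2y_1y_2 .
\end{equation}
Indeed, suppose $w\ge0$. The second term vanishes, and so does the first unless
$w+u<0$. In that case $y_2=-w$ and $|G(q,0)-e|\le\ell|w|\le2|y_2|$. The case $w<0$
is the same with the two terms exchanged. Apply~\eqref{eq:half} with
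$(z,y)=(w^-,y_1)$ and with $(z,y)=(w^+,y_2)$, and add. By~\eqref{eq:cross},
$I_0+H_0$ decreases by at least
\[
eu-y_1^2-y_2^2-2y_1y_2=u(e-u).
\]

(iii) Let $\rho=\beta-1=1-\ell$. For $0\le r\le D$,
\[
-f(q-D+r,w)\le-D+\beta(D-r)=\rho D-\beta r,
\]
while $f(q-D+r,w)\ge0$ for $r\ge D$. Thus
$H_w(q-D)\le[\rho D]_+^2/(2\beta)$. If $\rho>0$, then $\beta>1>\ell$ and
$c=\beta/\ell$. For either sign of $\rho$, we get
\[
c\,H_w(q-D)\le[\rho D]_+^2/(2\ell).
\]
The bound at $r=0$ also gives $G(q-D,s)\le[\rho D+\ell|s-w|]_+$, and so
\[
I_w(q-D,w+u)\le\big([\rho D+\ell|u|]_+^2-[\rho D]_+^2\big)/(2\ell).
\]
Since $\rho D+\ell|u|=D+\ell(|u|-D)$, the left side of (iii) is at most
\[
\frac{(\rho D+\ell|u|)^2}{2\ell}+D|u|-u^2
=\frac{D^2}{2\ell}-\frac{\beta}{2}\,(|u|-D)^2 .\qedhere
\]
\end{proof}

Chaining these estimates gives a bound that holds for every input sequence.

\begin{proposition}\longthmtitle{Dissipation inequality}\label{prop:diss}
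Let $f$ be admissible, let $\{w(t)\}_{t\ge0}$ be any real sequence, and let
$q(t+1)=q(t)+\Delta(t)$ with $\Delta(t)=-f(q(t),w(t))$. Set $u(t)=w(t+1)-w(t)$.
Then, for all $T\ge0$,
\[
\sum_{t=0}^{T-1}u(t)\big(\Delta(t)-u(t)\big)\le\frac{c}{2\alpha}\,\Delta(0)^2 .
\]
\end{proposition}

\begin{proof}
The reflected function $\check f(q,w)=-f(-q,-w)$ is admissible. Let $\check S_b$ be
its storage function. The sequence $(-q(t),-w(t))$ is a trajectory for $\check f$
with the same values of $u(\Delta-u)$.

Call $t$ an \emph{up time} if $\Delta(t)\ge0$ and a \emph{down time} otherwise. Set
$b(0)=w(0)$. Let $b(t+1)=b(t)$ if $t$ and $t+1$ have the same type, and
$b(t+1)=w(t)$ otherwise. Define
\[
V(t)=\begin{cases}
S_{b(t)}(q(t),w(t)) & \text{at up times},\\
\check S_{-b(t)}(-q(t),-w(t)) & \text{at down times}.
\end{cases}
\]
By Lemma~\ref{lem:storage}(i), $V(t)\ge\Delta(t)^2/(2\ell)$ and
$V(0)\le c\Delta(0)^2/(2\alpha)$. It is therefore enough to show that
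\[
V(t+1)+u(t)\big(\Delta(t)-u(t)\big)\le V(t).
\]
If $t$ and $t+1$ are up times, this is part (ii) with $e=\Delta(t)$. If $t$ is a
down time and $t+1$ an up time, part (iii) with $D=-\Delta(t)$ bounds the left side
by $\Delta(t)^2/(2\ell)\le V(t)$. The remaining two cases follow by applying (ii)
and (iii) to $\check f$.
\end{proof}

\subsection{Stability of the Network}

We can now state the main result. Its hypothesis~\eqref{eq:C3} is the constraint
that we call D-SC. It says that $h_n$ grows more slowly than $q_n$ when the DER is
connected alone to a line whose reactance lies in $[\xl,\xu]$.

\begin{theorem}\longthmtitle{Global exponential stability and tracking}
\label{thm:main}
Let Assumption~\ref{ass:lip} hold. Suppose that, for some $\mu\in(0,1]$ and all
$n\in\Cc$,
\begin{equation}\tag{C3}\label{eq:C3}
\partial_qh_n+x\,\partial_vh_n\le1-\mu,\qquad x\in\{\xl,\xu\},
\end{equation}
and that $\epsilon\in(0,1]$ satisfies
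\begin{equation}\label{eq:eps}
\epsilon<\frac{2}{1+L_q+L_v\xu}.
\end{equation}
Then, for each constant $\hat\vbf$, system~\eqref{eq:sys} has a unique equilibrium
$\qbf^\sharp(\hat\vbf)$, and it is globally exponentially stable. More generally,
there are $M>0$ and $\theta\in(0,1)$, depending only on
$(\epsilon,\mu,L_q,L_v,\xl,\xu)$, such that for every $\qbf(0)\in\Qc$, every
sequence $\hat\vbf(t)$, and every $T\ge0$, the error
$\ebf(t)=\qbf(t)-\qbf^\sharp(\hat\vbf(t))$ obeys
\begin{align}\label{eq:track}
\|\ebf(T)\|^2\le{}&M\theta^T\|\ebf(0)\|^2\notag\\
&+M\sum_{t=0}^{T-1}\theta^{T-1-t}\|\hat\vbf(t+1)-\hat\vbf(t)\|^2 .
\end{align}
\end{theorem}

\begin{proof}
\emph{Step 1: change of variables.} Define the positive constants
\begin{align*}
\delta&=\min\{\mu,\ 2/\epsilon-1-L_q-L_v\xu\},\\
\kappa&=\xu-\xl+\delta/(1+L_v),\qquad \gamma=1-(\xu-\xl)/\kappa,\\
\alpha&=\epsilon\mu,\qquad \beta=\epsilon(1+L_q+L_v\xl).
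\end{align*}
They satisfy $\gamma\le1$, $\alpha\le1$, and $\alpha\le\beta<2$. Put
$\wbf=(\vbf-\xl\qbf)/\kappa$ and, on $\Qc_n\times\real$,
\[
f_n(q,w)=\epsilon\big(q-h_n(q,\xl q+\kappa w)\big).
\]
Assumption~\ref{ass:lip} and~\eqref{eq:C3} give
\begin{align*}
\partial_qf_n&=\epsilon(1-\partial_qh_n-\xl\,\partial_vh_n)\in[\alpha,\beta],\\
|\partial_wf_n|&\le\epsilon\kappa L_v
 \le\epsilon\big(L_v(\xu-\xl)+\delta\big)\le2-\beta=\ell,\\
\partial_qf_n+\partial_wf_n
 &=\epsilon\big(1-\partial_qh_n-(\xl+\kappa)\partial_vh_n\big)\\
 &\ge\epsilon(\mu-\delta)\ge0 .
\end{align*}
In particular, all difference quotients of $f_n$ in $w$ are at least $-\beta$,
including those on the boundary of the strip. Hence the extension
$f_n(q,w)=f_n(\Pi_nq,w)+\beta(q-\Pi_nq)$ to $\real^2$ is admissible.
System~\eqref{eq:sys} becomes
\begin{align*}
\Delta_n(t)&:=q_n(t+1)-q_n(t)=-f_n(q_n(t),w_n(t)),\\
\wbf(t)&=\Abf\qbf(t)+\hat\vbf(t)/\kappa,
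\end{align*}
where $\Abf=(\Xbf-\xl\Ibf)/\kappa$. This symmetric matrix has its eigenvalues in
$[0,1-\gamma]$, so
\begin{equation}\label{eq:coco}
\ybf^\top\Abf\ybf\ge(1+\gamma)\|\Abf\ybf\|^2,\qquad\ybf\in\real^C .
\end{equation}
Note that~\eqref{eq:coco} implies $\|\Abf\|\le1$.

\emph{Step 2: the increment measures the error.} Fix $\hat\vbf$. The update is a
continuous map of $\Qc$ into itself, so Brouwer's theorem provides an equilibrium
$(\qbf^\sharp,\wbf^\sharp)$, as in~\cite{YCC23}. Take any $\qbf\in\Qc$ with its
associated $\wbf$ and $\Db$, and let
$\zbf=\wbf-\wbf^\sharp=\Abf(\qbf-\qbf^\sharp)$. Let $\tilde q_n\in\real$ be the zero
of $f_n(\cdot,w_n)$. By~\eqref{eq:adm},
\[
|\tilde q_n-q_n|\le|\Delta_n|/\alpha,\qquad
|\tilde q_n-q_n^\sharp|\le\ell|z_n|/\alpha .
\]
The zeros $(\tilde q_n,w_n)$ and $(q_n^\sharp,w_n^\sharp)$ of $f_n$ differ by
\[
z_n\,(1,1)+(\tilde q_n-q_n^\sharp-z_n)\,(1,0).
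\]
Since $f_n$ is nondecreasing along $(1,1)$ and strictly increasing along $(1,0)$,
we must have $z_n(\tilde q_n-q_n^\sharp-z_n)\le0$. Together with~\eqref{eq:coco},
this gives
\[
\gamma\|\zbf\|^2\le\zbf^\top(\qbf-\qbf^\sharp-\zbf)
\le\zbf^\top(\qbf-\tilde\qbf)\le\|\zbf\|\,\|\Db\|/\alpha .
\]
Also, $\|\Db\|\le\beta\|\qbf-\qbf^\sharp\|+\ell\|\zbf\|$. Consequently,
\begin{equation}\label{eq:errbound}
\frac12\|\Db\|\le\|\qbf-\qbf^\sharp\|
\le\frac1\alpha\Big(1+\frac{\ell}{\alpha\gamma}\Big)\|\Db\| .
\end{equation}
Setting $\Db=\zeros$ shows that the equilibrium is unique.

\emph{Step 3: a bound on the sum of squared increments.} Let
$\dbf(t)=(\hat\vbf(t+1)-\hat\vbf(t))/\kappa$ and
\[
\ubf(t)=\wbf(t+1)-\wbf(t)=\Abf\Db(t)+\dbf(t).
\]
At each time,~\eqref{eq:coco} and $\gamma\le1$ yield
\begin{align*}
\ubf^\top(\Db-\ubf)&\ge(1+\gamma)\|\ubf-\dbf\|^2+\dbf^\top\Db-\|\ubf\|^2\\
&\ge\gamma\|\ubf\|^2-\|\dbf\|\,(4\|\ubf\|+\|\Db\|).
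\end{align*}
Fix $T$. For $0\le\tau\le T$, define $E_\tau,U_\tau,P_\tau\ge0$ by
\begin{gather*}
E_\tau^2=\sum_{t=\tau}^{T}\|\Db(t)\|^2,\\
U_\tau^2=\sum_{t=\tau}^{T-1}\|\ubf(t)\|^2,\qquad
P_\tau^2=\sum_{t=\tau}^{T-1}\|\dbf(t)\|^2 .
\end{gather*}
Apply Proposition~\ref{prop:diss} to each DER with $\tau$ as the initial time, sum
over $n$, and use the Cauchy--Schwarz inequality. The result is
\begin{equation}\label{eq:U}
\gamma U_\tau^2\le\frac{c}{2\alpha}\|\Db(\tau)\|^2+P_\tau(4U_\tau+E_\tau).
\end{equation}
Next, let $\nu=\min\{\alpha,\ell\}$. By~\eqref{eq:adm}, the map
$(q,w)\mapsto q-f_n(q,w)$ is $(1-\nu)$-Lipschitz in $q$ and $\ell$-Lipschitz in
$w$. Thus
\[
|\Delta_n(t+1)|\le(1-\nu)|\Delta_n(t)|+\ell|u_n(t)| .
\]
The triangle inequality gives
$E_\tau\le\|\Db(\tau)\|+(1-\nu)E_\tau+\ell U_\tau$, that is,
\begin{equation}\label{eq:E}
E_\tau\le\big(\|\Db(\tau)\|+\ell U_\tau\big)/\nu .
\end{equation}
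Substituting~\eqref{eq:E} in~\eqref{eq:U} and using Young's inequality, we get
\[
\gamma U_\tau^2\le\Big(\frac c\alpha+\frac1\nu\Big)\|\Db(\tau)\|^2
+\Big(\frac1\nu+\frac{(4+\ell/\nu)^2}{\gamma}\Big)P_\tau^2 .
\]
By~\eqref{eq:E} again, there is $B>1$, depending only on $(\alpha,\beta,\gamma)$,
such that
\begin{equation}\label{eq:tail}
E_\tau^2\le B\big(\|\Db(\tau)\|^2+P_\tau^2\big),\qquad 0\le\tau\le T .
\end{equation}

\emph{Step 4: exponential decay.} We finish with a standard tail-sum argument. Let
$Z_\tau=E_\tau^2-BP_\tau^2$ and $\theta=1-1/B$. By~\eqref{eq:tail},
$Z_\tau\le B\|\Db(\tau)\|^2$. For $\tau<T$, therefore,
\begin{align*}
Z_{\tau+1}&=Z_\tau-\|\Db(\tau)\|^2+B\|\dbf(\tau)\|^2\\
&\le\theta Z_\tau+B\|\dbf(\tau)\|^2 .
\end{align*}
Since $Z_T=\|\Db(T)\|^2$, iteration gives
\[
\|\Db(T)\|^2\le B\theta^T\|\Db(0)\|^2
+B\sum_{t=0}^{T-1}\theta^{T-1-t}\|\dbf(t)\|^2 .
\]
Applying~\eqref{eq:errbound} at times $0$ and $T$ proves~\eqref{eq:track}. For
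constant $\hat\vbf$, this is global exponential stability.
\end{proof}

\begin{remark}\longthmtitle{Relation to the known conditions}\label{rmk:compare}
In the setting of Remark~\ref{rmk:known}, take $\xl=0$, $\xu=\|\Xbf\|$,
$L_q=L_\psi$, and $L_v=L_\phi$. Condition~\eqref{eq:C1} implies~\eqref{eq:C3} with
$\mu=1-L_\psi-L_\phi\|\Xbf\|$, and makes~\eqref{eq:eps} hold for all
$\epsilon\in(0,1]$. Condition~\eqref{eq:C2} implies~\eqref{eq:C3} with
$\mu=1-L_\psi$, and~\eqref{eq:eps} is then the stepsize bound of~\cite{YCC23}.
Theorem~\ref{thm:main} thus contains both theorems of~\cite{YCC23} and makes the
second one global. It also removes the need to choose between the two conditions,
since one surrogate may fall steeply over some voltages and rise gently over
others.\oprocend
\end{remark}

\begin{remark}\longthmtitle{Nonsymmetric sensitivities}
The proof uses $\Xbf$ only through~\eqref{eq:coco}, which follows from
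$(\Xbf\ybf-\xl\ybf)^\top(\xu\ybf-\Xbf\ybf)\ge0$ for all $\ybf$. With this
inequality and $0\le\xl\le\xu$ in place of~\eqref{eq:xbounds},
Theorem~\ref{thm:main} holds for nonsymmetric $\Xbf$, such as those of linearized
multiphase models. If $\Xbf+\Xbf^\top$ is positive definite, one can take $\xl=0$
and $\xu=2/\lambda_{\min}(\Xbf^{-1}+\Xbf^{-\top})$.\oprocend
\end{remark}

We return to symmetric $\Xbf$ and turn to necessity. A slope constraint is
described by a compact set $\Kc\subset\real^2$ of allowed gradients. We require
$(0,0)\in\Kc$, so that surrogates may saturate. A stepsize $\epsilon\in(0,1]$
\emph{stabilizes} $\Kc$ if~\eqref{eq:sys} has a globally asymptotically stable
equilibrium for every choice of Lipschitz functions $h_n:\Qc_n\times\real\to\Qc_n$
with $(\partial_qh_n,\partial_vh_n)\in\Kc$.

\begin{theorem}\longthmtitle{Exactness of the conditions}\label{thm:exact}
Fix $\Xbf$ and $\hat\vbf$, and let $\xl=\lambda_{\min}(\Xbf)$ and $\xu=\|\Xbf\|$.
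Let $\Kc\subset\real^2$ be compact and contain $(0,0)$.
\begin{enumerate}
\item[(i)] Some stepsize stabilizes $\Kc$ if and only if
\begin{equation}\label{eq:region}
s_q+x\,s_v<1,\qquad (s_q,s_v)\in\Kc,\ x\in\{\xl,\xu\}.
\end{equation}
\item[(ii)] Suppose that~\eqref{eq:region} holds, that
$\Kc\subset[-L_q,\infty)\times[-L_v,L_v]$, and that $(-L_q,-L_v)\in\Kc$. Then
$\epsilon\in(0,1]$ stabilizes $\Kc$ if and only if~\eqref{eq:eps} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
By compactness,~\eqref{eq:region} gives~\eqref{eq:C3} and
Assumption~\ref{ass:lip} with constants common to all the surrogates considered.
Sufficiency in both parts then follows from Theorem~\ref{thm:main}.

For necessity, take $(s_q,s_v)\in\Kc$ and an interior point $\qbf^0$ of $\Qc$. Set
$\vbf^0=\Xbf\qbf^0+\hat\vbf$ and
\[
h_n(q,v)=\Pi_n\big(q_n^0+s_q(q-q_n^0)+s_v(v-v_n^0)\big).
\]
The gradient of $h_n$ is $(s_q,s_v)$ or $(0,0)$ almost everywhere. The point
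$\qbf^0$ is an equilibrium, and near it $\qbf-\qbf^0$ evolves linearly with matrix
$\Ibf-\epsilon((1-s_q)\Ibf-s_v\Xbf)$. The numbers $1-\epsilon(1-s_q-xs_v)$, for
$x\in\{\xl,\xu\}$, are eigenvalues of this matrix. If $(s_q,s_v)$
violates~\eqref{eq:region}, one of them is at least $1$ for every $\epsilon$. If
$(s_q,s_v)=(-L_q,-L_v)$ and~\eqref{eq:eps} fails, one of them is at most $-1$. In
either case $\qbf^0$ is not asymptotically stable. No other equilibrium can attract
$\qbf^0$, so none is globally asymptotically stable.
\end{proof}

For the sets in part (ii), stability of the linear members of the class therefore
implies global stability of all its members. This is the property predicted by the
Kalman conjecture, which fails for general discrete-time systems already in order
two~\cite{HCS15}.

\subsection{Constraints for Learning the Equilibrium Functions}

The surrogates of~\cite{YCC23} are fitted to OPF solutions by least squares,
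subject to~\eqref{eq:C1} or~\eqref{eq:C2}. To impose D-SC instead, choose
$\xl<\xu$ and use the locally computable inputs
\[
\xi=\xu q-v,\qquad \zeta=v-\xl q .
\]

\begin{proposition}\longthmtitle{Parameterization and attainable operating points}
\label{prop:learn}
Let $\xl<\xu$.
\begin{enumerate}
\item[(i)] For $\mu\in(0,1]$, a Lipschitz function $h_n:\Qc_n\times\real\to\Qc_n$
satisfies~\eqref{eq:C3} if and only if
\[
h_n(q,v)=\Pi_n\big((1-\mu)q-F_n(\xi,\zeta)\big),
\]
where $F_n$ is Lipschitz and nondecreasing in each argument on the image of
$\Qc_n\times\real$.
\item[(ii)] Let $(q^k,v^k)\in\Qc_n\times\real$, $k=1,\dots,K$, be distinct. There is
a Lipschitz $h_n$ that satisfies~\eqref{eq:C3} for some $\mu\in(0,1]$ and has
$h_n(q^k,v^k)=q^k$ for all $k$ if and only if
\[
\frac{v^j-v^k}{q^j-q^k}\notin[\xl,\xu]\quad\text{whenever } q^j\ne q^k .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
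Along the direction $(1,\xl)$ of the $(q,v)$-plane, $\xi$ grows at rate $\xu-\xl$
and $\zeta$ is constant. Along $(1,\xu)$ their roles are exchanged. Also, $\Pi_n$
multiplies difference quotients by factors in $[0,1]$, so it preserves any
nonnegative upper bound on them. These facts prove (i), where for the ``only if''
part we take $F_n=(1-\mu)q-h_n$.

For (ii), note that~\eqref{eq:C3} extends to all $x\in[\xl,\xu]$. Hence $q-h_n$
increases strictly along $(1,x)$ and cannot vanish twice on such a line.
Conversely, the stated condition gives $(\xi^j-\xi^k)(\zeta^j-\zeta^k)<0$ for
$j\ne k$. There is then a continuous piecewise affine $\chi:\real\to\real$, with
finitely many pieces and only negative slopes, such that $\chi(\xi^k)=\zeta^k$. By
the facts above, $h_n=\Pi_n(q-\zeta+\chi(\xi))$ has the required properties.
\end{proof}

By (i), D-SC holds by construction if $F_n$ is a ReLU network with nonnegative
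weights. The stepsize can then be chosen from~\eqref{eq:eps} after training. Part
(ii) shows a gain in expressiveness. Under~\eqref{eq:C1} or~\eqref{eq:C2}, we have
$L_\psi<1$, so $q=h_n(q,v)$ has only one solution for each $v$. With $\xl>0$, D-SC
lets a DER have different equilibrium setpoints at the same voltage.

\section{Case Study}

We illustrate the results with calculations that can be checked by hand. Three DERs
share a line of unit reactance, and each has its own lateral of reactance $s>0$.
Thus $\Xbf=\ones\ones^\top+s\Ibf$, $\xl=s$, and $\xu=3+s$.

\subsubsection*{Allowed Slopes}
Let $s=1$ and $\Kc=[-\frac12,\frac12]\times[-2,m]$ with $0<m\le2$.
Condition~\eqref{eq:C1} would limit the voltage slope to $|\phi_n'|<1/8$,
and~\eqref{eq:C2} would exclude every positive slope. By Theorem~\ref{thm:exact},
$\epsilon$ stabilizes $\Kc$ exactly when $m<1/8$ and $\epsilon<4/19$. The answer is
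unchanged if we add the pair $(2,-2)$ to $\Kc$, although $\partial_qh_n$ may then
exceed one.

\subsubsection*{Absence of a Common Contraction Norm}
When the surrogates depend only on voltage, all closed-loop Jacobians are
self-adjoint for the inner product defined by $\Xbf$, and one weighted norm
suffices for the analysis. No such norm exists in general under~\eqref{eq:C2}. Take
$0<s<1$, $\epsilon=2/3$, $L_\phi=3/10$, and $L_\psi=1-s$, so that~\eqref{eq:eps}
holds. As $s\to0$, the allowed Jacobians approach the matrices
\[
\operatorname{diag}(\abf)-\kbf\ones^\top,\qquad
\abf\in[-\tfrac13,1]^3,\quad\kbf\in[0,\tfrac15]^3 .
\]
Let $\omega=1-(4/5)^{10}$. Starting from $(1,-1,0)$, apply these matrices in order:
\[
\begin{array}{cccc}
\abf & \kbf & \text{times} & \text{result}\\ \hline
(1,-\frac13,1) & \zeros & 1 & (1,\frac13,0)\\[2pt]
\ones & (0,0,\frac15) & 10 & (1,\frac13,-\frac43\omega)\\[2pt]
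(0,0,1) & \zeros & 1 & (0,0,-\frac43\omega)\\[2pt]
\ones & (\frac15,0,0) & 10 & (\frac43\omega^2,0,-\frac43\omega)\\[2pt]
(1,1,\omega) & \zeros & 1 & \frac43\omega^2\,(1,0,-1)
\end{array}
\]
Repeat the sequence with DERs 2 and 3 exchanged. The whole product has the
eigenvalue $(\frac43\omega^2)^2$, and $\frac43\omega^2>1.06$. By continuity, for
small $s>0$ some product of allowed Jacobians has spectral radius above one. Hence
no norm makes all of them nonexpansive. Theorem~\ref{thm:main} still applies,
because its proof uses the fact that each DER evaluates the same function at every
step.

\subsubsection*{Previously Trained Controllers}
For the IEEE 37-bus feeder, \cite{YCC23} reports controllers trained
under~\eqref{eq:C2} and run with $\epsilon=0.79$ and $\epsilon=0.64$. The
corresponding bounds~\eqref{eq:eps} are reported as $0.7916$ and $0.6471$. By
Remark~\ref{rmk:compare}, these controllers are globally exponentially stable in
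the linearized model, without retraining or a smaller stepsize.

\section{Conclusions}

On a linearized DG with synchronous updates, a directional slope constraint and a
stepsize bound give global exponential stability for Lipschitz OPF surrogates of
voltage and reactive power. The constraint contains both conditions
of~\cite{YCC23} and is exact among compact slope sets that allow saturation. This
exactness is a worst-case statement over a class, so a particular surrogate may be
stable without meeting the constraint. We have not determined the largest stepsize
for slope sets that omit the corner $(-L_q,-L_v)$. It also remains to measure, on
feeder data, how much the larger class reduces the optimality gap.

\end{document}
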